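# A SHORT PROOF OF THE CHOICE-OVERLAP STABILITY THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the creator–brand matching model of Anonymous (2026), the smallest eigenvalue of a normalized overlap matrix decides whether a positive reputation fixed point is locally stable. The original proof finds the Jacobian spectrum and then appeals to the general theorems on stability and instability by linearization. We prove the full result without either theorem. The main step is the expansion of one square. It shows that, for a suitable factor $c>1$, a small perturbation that grows by at least $c$ in one update does so again in the next. Instability follows by induction. The proof uses only Taylor's formula and the diagonalization of a symmetric matrix, and it permits unequal shares, unbounded utilities, and repeated or unit eigenvalues. Two markets with the same Jacobian and opposite stability show that linearization cannot decide the equality case.

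## 1 INTRODUCTION

A platform that ranks creators by past bookings can amplify small differences in reputation. Anonymous (2026, Theorem 4) identifies when this happens near a positive fixed point of the mean dynamics. The fixed point is stable if $\beta\sigma_*<1$ and unstable if $\beta\sigma_*>1$, where $\beta$ is the reinforcement strength and $\sigma_*$ measures overlap among the choices offered to brands.

The delicate assertion is instability. A perturbation that starts along an expanding eigenvector need not stay on that line, so one must show that nonlinear terms cannot stop its growth. The original proof leaves this to a general theorem. This note asks: *Can the threshold be proved by following only the distance to the fixed point?*

It can, because the linear part is symmetric in share-weighted coordinates, and every symmetric matrix $A$ satisfies

$$\|A^2u\|^2-2c^2\|Au\|^2+c^4\|u\|^2=\|(A^2-c^2I)u\|^2. \tag{1}$$

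The left side involves three consecutive distances. If $c^2$ is not an eigenvalue of $A^2$, the right side is positive definite and absorbs the nonlinear error.

The note makes two contributions:

- It gives a self-contained proof of the threshold, with (1) in place of the general instability theorem (Sections 3.1–3.2 and Appendix A).
- It shows that both stability and instability occur at equality. The source sets this case aside for higher-order analysis (Section 3.3 and Appendix B).

**Related work.** The theorem, the weighted coordinates, and the matrix $A$ used below are due to Anonymous (2026). The variance argument for the sign of the spectrum also appears there, in the treatment of mixed policies (Appendix D.4). Van der Hofstad et al. (2014) study urns with the same mean choice rule for weights in $\{0,1\}$. For those urns, Basu & Benaïm (2016, Proposition 4.5) show that the Jacobian is self-adjoint in the share-weighted inner product.

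Instability by linearization for maps goes back to Perron (1929). The usual proofs split the space into expanding and nonexpanding parts, or construct an indefinite quadratic form from a matrix Lyapunov equation (Bof et al., 2018, Theorem 3.3). Our argument instead adapts the convexity method of Agmon & Nirenberg (1967). The principle that growth persists at a rate chosen outside the spectrum comes from the three-annulus lemmas of geometric analysis (Simon, 1983; Cheeger & Tian, 1994). The closest result for iterated maps that we know is the sequential monotonicity theorem of Dixit et al. (2021, Theorem 2): near a nondegenerate saddle, gradient descent keeps receding once it starts to recede. The booking map need not be a gradient step in our coordinates, and its fixed point may be degenerate. Our contribution is to obtain this known type of persistence from (1) and use it to prove the threshold directly.

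## 2 MATCHING MODEL AND OVERLAP

### 2.1 THE MEAN BOOKING MAP

There are $N\ge2$ creators with reputations $a\in(0,\infty)^N$. A brand need $\theta\sim F$ gives creator $i$ a utility $q_i(\theta)$ and a weight $w_i(\theta)=\exp(q_i(\theta)/\varepsilon)$, where $\varepsilon>0$. For $\beta\ge0$ and $0<\rho<1$, set

$$p_i(\theta;a)=\frac{w_i(\theta)a_i^\beta}{\sum_jw_j(\theta)a_j^\beta},\qquad e(a)=\mathbb E\,p(\theta;a),\qquad \mathcal T(a)=\rho a+e(a). \tag{2}$$

The mean map $\mathcal T$ sends the positive orthant into itself. We impose no bound or moment condition on the utilities.

### 2.2 OVERLAP AND STABILITY

**Definition 1 (Normalized overlap).** For a fixed point $a^*\in(0,\infty)^N$ of $\mathcal T$, put

$$s=e(a^*)=(1-\rho)a^*,\qquad S=\operatorname{diag}(s),\qquad P^*=\mathbb E[p(\theta;a^*)p(\theta;a^*)^\top],$$

$$B=S^{-1/2}P^*S^{-1/2},\qquad \sigma_*=1-\lambda_{\min}(B).$$

A fixed point is *stable* if, for each of its neighborhoods, all orbits starting sufficiently close remain in that neighborhood. Otherwise it is *unstable*. It is *locally asymptotically stable* if it is stable and attracts all nearby orbits. Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm.

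## 3 THE STABILITY THRESHOLD

### 3.1 PERSISTENT GROWTH GIVES THE THRESHOLD

**Theorem 2 (Overlap threshold; Anonymous, 2026, Theorem 4).** *Let $a^*$ be any strictly positive fixed point of $\mathcal T$, and let $J=D\mathcal T(a^*)$.*

*(a) The eigenvalues of $J$, with multiplicity, are $\rho+\beta(1-\rho)[1-\lambda_k(B)]$ for $k=1,\dots,N$.*

*(b) Asymptotic stability of the linear map $J$ is equivalent to $\beta\sigma_*<1$.*

*(c) If $\beta\sigma_*<1$, then $a^*$ is locally asymptotically stable for $\mathcal T$.*

*(d) If $\beta\sigma_*>1$, then $a^*$ is unstable for $\mathcal T$.*

*Proof sketch.* In the coordinates $u=S^{-1/2}(a-a^*)$, the update is $u_{t+1}=Au_t+O(\|u_t\|^2)$. The matrix $A=\rho I+\beta(1-\rho)(I-B)$ is positive definite, with norm $\lambda=\rho+\beta(1-\rho)\sigma_*$. This gives (a)–(c). For (d), take $c\in(1,\lambda)$ outside the spectrum of $A$. Near zero, (1) yields

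$$\|u_{t+2}\|^2-c^2\|u_{t+1}\|^2\ \ge\ c^2\bigl(\|u_{t+1}\|^2-c^2\|u_t\|^2\bigr).$$

A small top eigenvector grows by at least $c$ in its first update. It therefore keeps doing so until it leaves a fixed ball. Appendix A gives the complete proof. □

### 3.2 COMPARISON WITH THE ORIGINAL PROOF

Table 1 lists the ingredients of the two proofs. The first three changes are routine. The last removes the one substantial result that the original proof uses without proving.

Table 1: Ingredients of the two proofs.

| Step | Anonymous (2026, Appendix B.1) | This note |
|---|---|---|
| Linear part | Differentiation under the expectation | Average of a uniform expansion |
| Sign of the spectrum | Similarity to a stochastic matrix and its spectral radius | A variance is nonnegative |
| Nonlinear stability | Stability by linearization | Triangle inequality |
| Nonlinear instability | Instability by linearization | Identity (1) and induction |

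The proof of that result in Bof et al. (2018) needs a solvability and definiteness lemma for the Lyapunov equation, a rescaling when two eigenvalues have product one, and a Chetaev-type criterion. The splitting proof shortens when $A$ is symmetric, but it still needs two spectral projections, an estimate for each, and an invariant cone. The present proof follows one scalar sequence and uses one inequality. Repeated and unit eigenvalues require no separate treatment, since $c$ only has to avoid a finite set.

### 3.3 THE JACOBIAN IS INSUFFICIENT AT EQUALITY

**Proposition 3 (Opposite behavior at the threshold).** *For every $\rho\in(0,1)$, there are two markets with $N=2$ and $\beta=2$ that share $a^*$, $B$, and $J$ and satisfy $\beta\sigma_*=1$. The point $a^*$ is unstable in one and locally asymptotically stable in the other.*

The Jacobian depends on second moments of the choice probabilities, while the cubic term also depends on fourth moments (Appendix B). The proof of Theorem 2 does not use this proposition.

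## 4 CONCLUSION

The share-weighted distance to the fixed point accounts for both sides of the overlap threshold. Below the threshold, it contracts at every update near the fixed point. Above it, one sufficiently expanding update forces the next, until the orbit leaves a fixed neighborhood. As in the original theorem, these conclusions are local and concern the deterministic mean map.

## REPRODUCIBILITY STATEMENT

Appendices A and B contain all proofs. They use no numerical computation, and no cited result is an input to them.

## A THE OVERLAP THRESHOLD (THM. 2)

*Proof of Theorem 2.* **Part (a).** Write $p=p(\theta;a^*)$ and $a_i=a_i^*(1+h_i)$, with $\|h\|\le1/2$. By (2) and Taylor's formula,

$$p_i(\theta;a)=\frac{p_i(1+h_i)^\beta}{\sum_jp_j(1+h_j)^\beta}=p_i+\beta p_i(h_i-p^\top h)+O(\|h\|^2).$$

The error is uniform in $\theta$, because $p$ is a probability vector and the denominator is at least $2^{-\beta}$. Averaging gives $e(a)=s+\beta(S-P^*)h+O(\|h\|^2)$.

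Put $u=S^{-1/2}(a-a^*)$, so that $h=(1-\rho)S^{-1/2}u$. Since $\mathcal T(a)-a^*=\rho(a-a^*)+e(a)-s$, the mean map in these coordinates is

$$G(u)=Au+O(\|u\|^2),\qquad A=\rho I+\beta(1-\rho)(I-B). \tag{A.1}$$

Hence $J=S^{1/2}AS^{-1/2}$, which has the stated eigenvalues.

**Part (b).** For every $v\in\mathbb R^N$,

$$v^\top(S-P^*)v=\mathbb E\sum_ip_i(v_i-p^\top v)^2\ge0.$$

Thus $I-B=S^{-1/2}(S-P^*)S^{-1/2}\succeq0$, and the symmetric matrix $A$ is positive definite. Its largest eigenvalue is

$$\lambda=\rho+\beta(1-\rho)\sigma_*=1+(1-\rho)(\beta\sigma_*-1),$$

and $\|A^t\|=\lambda^t$. So $J^t\to0$ exactly when $\beta\sigma_*<1$.

**Part (c).** Here $\lambda<1$. Fix $c\in(\lambda,1)$. By (A.1), $\|G(u)\|\le c\|u\|$ on a small ball about zero. Every orbit starting in this ball stays there and satisfies $\|u_t\|\le c^t\|u_0\|$.

**Part (d).** Here $\lambda>1$. Fix $c\in(1,\lambda)$ that is not an eigenvalue of $A$. The eigenvalues of $A$ are positive, so $A^2-c^2I$ is invertible. By (A.1), $G(G(u))=A^2u+O(\|u\|^2)$, and by symmetry, $u^\top A^2u=\|Au\|^2$. Therefore

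$$\|G(G(u))\|^2-2c^2\|G(u)\|^2+c^4\|u\|^2=\|(A^2-c^2I)u\|^2+O(\|u\|^3).$$

The square on the right is at least a positive constant times $\|u\|^2$. The right side is thus nonnegative on some ball $\|u\|\le r$ with $r>0$. Along any orbit, this says

$$\|u_{t+2}\|^2-c^2\|u_{t+1}\|^2\ \ge\ c^2\bigl(\|u_{t+1}\|^2-c^2\|u_t\|^2\bigr)\qquad\text{whenever }\|u_t\|\le r. \tag{A.2}$$

Let $u_0\ne0$ be any sufficiently small eigenvector of $A$ for $\lambda$. Since $\lambda>c$, (A.1) gives $\|u_1\|\ge c\|u_0\|$. If the orbit stayed in the ball, induction with (A.2) would give $\|u_{t+1}\|\ge c\|u_t\|$ for all $t$. Then $\|u_t\|\to\infty$, a contradiction. Hence orbits starting arbitrarily close to zero leave the ball of radius $r$. □

## B TWO MARKETS AT EQUALITY (PROP. 3)

*Proof of Proposition 3.* Place creators at $x_1=1$ and $x_2=-1$, with $q_i(\theta)=-(x_i-\theta)^2$, $\varepsilon=1$, and $\beta=2$. Then $\xi=(w_1-w_2)/(w_1+w_2)=\tanh(2\theta)$, so any law for $\xi$ on $(-1,1)$ comes from a need distribution. Take $\xi$ symmetric about zero, as follows:

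- In Market I, $\xi^2=1/2$.
- In Market II, $\xi^2$ equals $1/10$ or $9/10$ with equal probability.

Both markets have $\mathbb E\xi^2=1/2$ and the fixed point $a^*=\mathbf 1/[2(1-\rho)]$, at which $p=(1+\xi,1-\xi)^\top/2$. Both therefore have

$$B=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad \sigma_*=\frac12,\qquad\beta\sigma_*=1.$$

By (A.1), they also have the same Jacobian.

Use the coordinates $M=a_1+a_2$ and $y=(a_1-a_2)/M$, and put $z=(a_1^2-a_2^2)/(a_1^2+a_2^2)=2y/(1+y^2)$. Then $p_1(\theta;a)-p_2(\theta;a)=(z+\xi)/(1+\xi z)$. Averaging first over the sign of $\xi$ gives

$$e_1-e_2=\mathbb E\frac{z(1-\xi^2)}{1-\xi^2z^2}=\frac z2+\Bigl(\frac12-\mathbb E\xi^4\Bigr)z^3+O(|z|^5)=y+\kappa y^3+O(|y|^5),$$

where $\kappa=3-8\,\mathbb E\xi^4$. Thus $\kappa=1$ in Market I and $\kappa=-7/25$ in Market II. The mean update is

$$M'=\rho M+1,\qquad y'=\frac{\rho My+e_1-e_2}{M'}=y\left(1+\frac{\kappa y^2+O(y^4)}{M'}\right).$$

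The total $M$ converges monotonically to $1/(1-\rho)$, so a small interval about that value is invariant. For $M$ in this interval, there are constants $b,r>0$ such that $|y|\le r$ implies

$$|y'|\ge|y|+b|y|^3\quad\text{in Market I},\qquad |y'|\le|y|-b|y|^3\quad\text{in Market II}.$$

In Market I, an orbit with $0<|y_0|\le r$ gains at least $b|y_0|^3$ in $|y|$ per update until $|y|>r$. The fixed point is therefore unstable. In Market II, $|y_t|$ decreases from any $|y_0|\le r$ to a limit $\ell\ge0$ with $\ell\le\ell-b\ell^3$. Hence $\ell=0$, and the fixed point is locally asymptotically stable. □
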